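# Stable Matching without Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

When random pairwise comparisons satisfy only strong stochastic transitivity (SST), an approximate maximum of $n$ elements takes linearly many comparisons, but an approximate ranking takes quadratically many. Stable matchings are normally computed from rankings, which suggests a cubic cost for a market with $n$ agents on each side. We show that the cost is nearly quadratic. If every agent satisfies SST, an $\epsilon$-stable matching of any two-sided market with $m$ acceptable pairs can be found with probability $1-\delta$ using $O(\frac{m}{\epsilon^2}\log^5\frac m\delta)$ comparisons. No triangle inequality, parametric form or minimum gap is needed. For complete $n\times n$ markets and $\epsilon\le1/8$, this is optimal up to logarithmic factors. If SST is relaxed to weak stochastic transitivity, such markets require $\Omega(n^3/\log^2n)$ comparisons.

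## 1 Introduction

### 1.1 Motivation

Falahatgar, Hao, Orlitsky, Pichapati and Ravindrakumar [1] asked how little must be assumed about noisy comparisons for preferences to be learned efficiently. Under SST they found that selecting a maximum (maxing) stays linear, while ranking becomes quadratic. Efficient ranking seems to need a further assumption, such as a triangle inequality, that is hard to justify.

A ranking, however, is usually an input to a decision. A central example is stable matching [4], which assigns doctors to hospitals and students to schools. The quadratic bound appears to rule out solving such problems efficiently under SST alone.

Stable matching lies between the two problems of [1]. In deferred acceptance, an agent that receives proposals only keeps a running maximum. An agent that makes proposals may have to go through all its options in order. We show that the problem as a whole nevertheless costs about one maxing per agent. Our algorithm returns a matching that is exactly stable for a profile of approximately correct rankings, although it cannot afford to learn those rankings.

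### 1.2 Terminology and previous results

A *model* on a finite set specifies the probability $p_{x,y}=1-p_{y,x}$ that $x$ wins a comparison with $y$. Comparisons are independent. Write $\tilde p_{x,y}=p_{x,y}-\frac12$ and $\tilde p_{x,x}=0$. An *$\epsilon$-ranking* is an ordering in which $x$ precedes $y$ whenever $\tilde p_{x,y}>\epsilon$.

The standard assumptions concern triples with $\tilde p_{x,y}\ge0$ and $\tilde p_{y,z}\ge0$:

- *Weak stochastic transitivity* (WST) requires $\tilde p_{x,z}\ge0$.
- *SST* requires $\tilde p_{x,z}\ge\max(\tilde p_{x,y},\tilde p_{y,z})$.
- The *stochastic triangle inequality* (STI) requires $\tilde p_{x,z}\le\tilde p_{x,y}+\tilde p_{y,z}$.

Under SST and STI, maxing is linear and ranking is nearly linear [2, 3]. Under SST alone, maxing is linear and ranking needs $\Omega(n^2)$ comparisons [1]. Under WST, even maxing needs $\Omega(n^2)$ [3], and $O(\frac{n^2}{\epsilon^2}\log\frac n\delta)$ comparisons suffice for ranking [1].

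A *market* is a known bipartite graph of *workers* and *firms*, with $m$ edges (the acceptable pairs) and no isolated agent. Each agent $a$ has an unknown model $p^a$ on its neighbors, which we call its *options*. Different agents' models may be unrelated. A comparison asks one agent about two of its options.

Agent $a$ *clearly prefers* $x$ to $y$ if $\tilde p^a_{x,y}>\epsilon$, and it clearly prefers every option to being unmatched. A matching is *$\epsilon$-stable* if no adjacent worker and firm clearly prefer each other to their assignments. Given $0<\epsilon<\frac12$ and $0<\delta\le\frac12$, a *PAC matching algorithm* must output an $\epsilon$-stable matching with probability at least $1-\delta$.

When agents have strict rankings, a pair *blocks* a matching if each member prefers the other to its assignment. A matching is *stable* if no pair blocks it. Stable matchings always exist [4], and one that is stable for a profile of $\epsilon$-rankings is $\epsilon$-stable. Ranking first therefore solves a complete $n\times n$ SST market with $O(\frac{n^3}{\epsilon^2}\log\frac n\delta)$ comparisons. We know of no earlier subcubic bound under SST alone.

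Without noise, stable matching needs $\Omega(n^2)$ Boolean queries [5]. Eliciting preferences lazily through interviews was studied in [6]. Learning markets from noisy feedback has been studied for regret [7], for exact identification of the optimal stable matching [8], and for super-stable matchings with comparison feedback [9]. Our concern is the worst-case PAC cost, with no utilities or gaps.

## 2 Results and Outline

We ask three questions. 1) Under SST alone, can matching avoid the cost of ranking? 2) Can stronger assumptions reduce the cost much further? 3) Is weak transitivity enough?

1) **Yes.** Theorem 6 gives a PAC matching algorithm for SST markets that uses $O(\frac m{\epsilon^2}\log^5\frac m\delta)$ comparisons.

2) **No.** For $\epsilon\le1/8$, Theorem 8 shows that complete $n\times n$ markets need $\Omega(\frac{n^2}{\epsilon^2}\log\frac n\delta)$ comparisons, even with Plackett–Luce agents.

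3) **No.** For $\epsilon\le1/4$, Theorem 9 shows that complete WST markets need $\Omega(n^3/\log^2n)$ comparisons.

For small constant $\epsilon,\delta$, and ignoring logarithms, the costs are as follows.

| Assumption | Maxing | Ranking | $n\times n$ matching, average per agent |
|---|---|---|---|
| SST and STI | $n$ | $n$ | $n$ |
| SST | $n$ | $n^2$ | $n$ (Theorem 6) |
| WST | $n^2$ | $n^2$ | $n^2$ (Theorem 9) |

The algorithm rests on three ideas. Section 3 shows that under SST the whole difficulty of ranking lies in one hidden bit per element. Section 4.1 shows that random tie-breaking leaves an agent few stable partners in each class of tied options, even over an entire growing sequence of markets. Sections 4.2 and 4.3 schedule the reading of hidden bits so that its cost can be charged to those partners. Section 5 gives the lower bounds. All proofs are in the appendices.

## 3 Implicit Ranking

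Throughout Sections 3 and 4, let
$$L=\Big\lceil\log_2\frac{10m^2}{\delta}\Big\rceil,\qquad \eta=\frac{\epsilon}{6L}.$$

Fix an agent with an SST model on $d\le m$ options. Such a model has an exact ranking. We fix one for the analysis, and "better" and "worse" refer to it. Applying SST to the possible positions of $x$ gives
$$y'\text{ is better than }y\quad\Longrightarrow\quad \tilde p_{y',x}\ge\tilde p_{y,x}\ \text{ and }\ \tilde p_{x,y'}\le\tilde p_{x,y}\quad\text{for all }x.\tag{1}$$

The *estimate* $T(x,y)$ is the fraction of $\lceil L/\eta^2\rceil=O(L^3/\epsilon^2)$ comparisons that $x$ wins against $y$, minus $\frac12$. Set $T(y,x)=-T(x,y)$ and $T(x,x)=0$. Each estimate is computed when first read and then stored, so we may regard the whole table as drawn in advance. The table is *accurate* if $|T(x,y)-\tilde p_{x,y}|\le\eta$ for all $x,y$.

### 3.1 SPLIT

We first run quicksort, leaving the elements that are close to each pivot unsorted.

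**Algorithm 1** SPLIT$(S)$

1. If $S$ is empty, return the empty list.
2. Pick a uniformly random pivot $v\in S$.
3. Let $U=\{x\in S:T(x,v)>\epsilon/4\}$, $D=\{x\in S:T(x,v)<-\epsilon/4\}$ and $B=S\setminus(U\cup D)$.
4. Return SPLIT$(U)$, then the *block* $B$, then SPLIT$(D)$.

Without STI, two elements close to the same pivot can be far from each other. The next lemma shows that they must then lie on opposite sides of it. Its proof is in A.1.

**Lemma 1.** *Suppose the model is SST and the table is accurate.*

*(a) If $x$ is in an earlier block than $y$, then $\tilde p_{y,x}\le\epsilon/2$.*

*(b) If $x,y$ are in the block with pivot $v$ and $\tilde p_{y,x}>\epsilon/2$, then $y$ is better than $v$ and $x$ is worse than $v$.*

*(c) With probability at least $1-d^22^{-L}$, SPLIT reads at most $3Ld$ estimates.*

### 3.2 Marks and keys

It remains to move to the end of each block those elements that lose clearly within it. This is the hidden bit. We need a definition of it that does not depend on the order in which elements are inspected, and under which a few witnesses expose all the losers. A common threshold fails, because noise can give each loser its own witness. We therefore shift the thresholds randomly, an idea borrowed from graph decomposition [15].

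Give each option $y$ an independent *height* $G(y)\in\{0,1,\dots\}$ with $\Pr(G(y)\ge k)=2^{-k}$. Let
$$\sigma(y,x)=T(y,x)+3\eta\,G(y).$$
An element $x$ of block $B$ is *marked* if $\sigma(y,x)>\epsilon-\eta$ for some $y\in B$.

Independently, draw a uniformly random numbering $\pi$ of the options. The *key* of $x$ is
$$\big(\text{index of }x\text{'s block},\ \ \mathbf 1[x\text{ is marked}],\ \ \pi(x)\big).$$
The *implicit ranking* lists the options by lexicographically increasing key. A *class* is the set of marked, or of unmarked, elements of one block. Given everything except $\pi$, the order within each class is uniformly random.

### 3.3 CONFIRM

*Setting up* the ranking means running SPLIT and drawing $G$ and $\pi$. The marks are not computed. Instead we keep a set of *flagged* elements, initially empty, that are known to be marked. The *provisional key* of $x$ is its key with "flagged" in place of "marked".

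**Algorithm 2** CONFIRM$(x)$, for $x$ in block $B$

1. If $x$ is flagged, return **pass**.
2. Find $y\in B$ maximizing $\sigma(y,x)$. If $\sigma(y,x)\le\epsilon-\eta$, return **pass**.
3. Flag every $x'\in B$ with $\sigma(y,x')>\epsilon-\eta$, and return **fail**.

A call reads at most $2|B|$ estimates. Provisional keys never decrease and never exceed the true keys. A pass changes no provisional key and certifies that the provisional key of $x$ is exact.

The following theorem, proved in A.2, shows that the ranking is correct and that failures are rare.

**Theorem 2.** *For an SST model on $d$ elements, the following all hold with probability at least $1-4d^22^{-L}$.*

*(a) The set-up reads at most $3Ld$ estimates.*

*(b) The implicit ranking is an $\epsilon$-ranking.*

*(c) In any sequence of calls, CONFIRM fails at most $6L$ times in each block.*

## 4 Stable Matching

Every agent sets up an implicit ranking independently. In this section, "prefers" and "stable" refer to these rankings.

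For convenience, give each worker a private dummy firm, placed in a last block of its own. Being matched to the dummy means being unmatched. The dummy's ranking is a single block containing that worker. Confirmations in these singleton blocks always pass and cost nothing. All blocks together have size at most $4m$.

Number the workers, and let $M_t$ be the market consisting of workers $1,\dots,t$ and all firms.

### 4.1 Counting partners

Confirming an option costs about the size of its block, so we can afford only a few confirmations per block. The next theorem shows that only a few options per block can ever be stable partners.

Logarithmic bounds for a single market appear in [10] for random markets, and in [11] when the other agents' lists are arbitrary. We need one bound for all the markets $M_t$ together.

**Theorem 3.** *Fix arbitrary strict rankings for all agents other than $a$. Let $a$'s ranking consist of fixed classes in a fixed order, with each class ordered uniformly at random. For a class $C$, let $N_C$ count the elements of $C$ that are matched to $a$ in some stable matching of some $M_t$. Then for every integer $k\ge0$,*
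$$\Pr(N_C>k)\le|C|\,2^{-k}.$$

The proof, in B.1, builds a tournament on $a$'s possible partners that does not depend on $a$'s ranking. A stable partner must be ranked above all its out-neighbors, and few vertices of a tournament achieve this in a random order.

### 4.2 PUSH and COMMIT

Theorem 3 does not bound the temporary partners that arise in deferred acceptance. For example, take many disjoint copies of a market with workers $u,v$ and firms $f,g$, and one further worker $w$ shared by all copies. Let the rankings be
$$u:f\succ g,\qquad v:g\succ f,\qquad f:v\succ w\succ u,\qquad g:u\succ v.$$
Start from the pairs $uf$ and $vg$. Whatever $w$'s ranking is, every copy of $f$ in turn accepts $w$ and then drops it.

The remedy is to let $u$ and $v$ swap without confirming $w$'s proposal. This swap is a *rotation* [14]. We insert workers one at a time, as in [13], follow the resulting chain of proposals, and carry out each rotation separately.

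Postponing a confirmation is risky, because if it later fails, the work built on it is lost. We use a rent-or-buy rule [16]: a proposal is confirmed once the work resting on it is as large as the cost of confirming it.

Let $\mu$ be the current matching. Let $A(w)$ be the set of $w$'s options $f$ that are unmatched or give $w$ a smaller provisional key than $\mu(f)$. Let $\mathrm{next}(w)$ be the member of $A(w)$ to which $w$ gives the smallest provisional key.

The chain is kept on a stack of *items*. An item $(a,x)$ consists of an agent $a$ and one of its options $x$, the *claim*. Its *block* is the block of $x$ in $a$'s ranking, and its *weight* is the size of that block. To confirm the item is to run CONFIRM$(x)$ for agent $a$. An item is *open* until its confirmation passes, and then it is *closed*.

From the bottom, the stack is an initial part of a sequence
$$(w_0,f_0),\ (f_0,w_0),\ (w_1,f_1),\ (f_1,w_1),\ \dots,$$
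where $w_0$ is the worker being inserted and $w_{i+1}=\mu(f_i)$. **Whenever a confirmation fails, that item and all items above it are removed.**

**Algorithm 3** PUSH$(a,x)$

1. Let $c$ be the weight of $(a,x)$.
2. Go through the open items from top to bottom. Confirm each one whose weight is at most $c$ plus the total weight above it. At the first failure, return **aborted**.
3. Place $(a,x)$ on top, open, and return **placed**.

COMMIT is called when the top item belongs to a firm $f$ that is unmatched or has a second, lower item. In the first case the *segment* is the whole stack, and it describes an augmenting path. In the second case the segment consists of the items above $f$'s lower item, and it describes a rotation.

**Algorithm 4** COMMIT

1. Confirm the open items of the segment from top to bottom. At the first failure, return.
2. Match every worker in the segment to its claim, and remove the segment.
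3. If $f$ has a lower item and prefers its new partner to that item's claim, remove that item too.

### 4.3 Full Algorithm

**Algorithm 5** LAZY-MATCH

Set up all implicit rankings and let $\mu$ be empty. For each worker $t=1,2,\dots$, repeat the first applicable step below until $t$ is matched. Finally return $\mu$ without the dummies.

1. If the stack is empty, PUSH$(t,\mathrm{next}(t))$.
2. If the top item belongs to a firm $f$, let $w=\mu(f)$ and PUSH$(w,\mathrm{next}(w))$.
3. If the top item belongs to a worker $w$ and $\mathrm{next}(w)$ is outside its block, remove the item.
4. Otherwise the top item belongs to a worker $w$, and $f=\mathrm{next}(w)$ is in its block.
   - If its claim is not $f$, change the claim to $f$ and reopen the item. It counts as the same item.
   - PUSH$(f,w)$. If the new item is placed, confirm it.
   - If that confirmation passes, and $f$ is unmatched or has a lower item, run COMMIT.

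The next two lemmas establish correctness and cost. Their proofs are in B.2 and B.3.

**Lemma 4.** *LAZY-MATCH terminates. At all times $\mu$ is a stable matching of some $M_t$, and the output is stable for the implicit rankings.*

**Lemma 5.** *Suppose that every block has at most $6L$ failures, and that at most $2L$ of its elements are ever matched to its agent. Then the weights of all confirmations sum to $O(mL^2)$.*

Combining these lemmas with Theorems 2 and 3 gives our main result, proved in B.4.

**Theorem 6.** *In a market with $m$ acceptable pairs in which every agent satisfies SST, with probability at least $1-\delta$, LAZY-MATCH uses $O(\frac m{\epsilon^2}\log^5\frac m\delta)$ comparisons and outputs an $\epsilon$-stable matching.*

Stopping the algorithm when it reaches this budget makes the comparison bound hold on every run.

The result extends to firms with several seats. Such a firm objects to an assignment if it has an empty seat, or if it clearly prefers the applicant to one of its workers. The proof is also in B.4.

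**Corollary 7.** *If every agent satisfies SST and firm $f$ has $q_f$ seats and $d_f$ options, the bound of Theorem 6 holds for finding an $\epsilon$-stable assignment, with $m=\sum_fq_fd_f$.*

## 5 Lower Bounds

Both bounds use complete $n\times n$ markets in which half the workers are *active*, and every firm clearly prefers active workers to the others. The algorithm must in effect choose half of the firms so that no active worker clearly prefers a firm outside that half.

Recall that a Plackett–Luce model has $p_{x,y}=\theta_x/(\theta_x+\theta_y)$ for positive weights $\theta$. It satisfies both SST and STI. The following bound is proved in C.1.

**Theorem 8.** *Let $\epsilon\le1/8$ and let $n$ exceed an absolute constant. Every PAC matching algorithm for complete $n\times n$ Plackett–Luce markets uses $\Omega(\frac{n^2}{\epsilon^2}\log\frac n\delta)$ comparisons in expectation on some such market.*

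Under WST, we hide a long chain in each active worker's model and force many workers to find its beginning. The proof is in C.2.

**Theorem 9.** *Let $\epsilon\le1/4$. Every PAC matching algorithm for complete $n\times n$ WST markets uses $\Omega(n^3/\log^2n)$ comparisons in the worst case.*

## 6 Conclusion

The quadratic barrier for ranking under SST does not carry over to stable matching. Up to logarithmic factors, a complete SST market costs no more than one maxing per agent, and no more than a Plackett–Luce market. Under WST, ranking everything is essentially optimal.

Two questions remain open. Theorems 6 and 8 differ by a factor of $\log^4(n/\delta)$. We also do not determine the cost under medium stochastic transitivity, which lies between SST and WST and still allows linear maxing [3].

## A Implicit Ranking

### A.1 Proof of Lemma 1

Since $\eta<\epsilon/4$, in every call the elements of $U$ are better than the pivot and the elements of $D$ are worse.

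(a) Consider the call that separates $x$ from $y$, with pivot $v$. If $x\in U$ and $y\notin U$, then (1) gives
$$\tilde p_{y,x}\le\tilde p_{y,v}\le\epsilon/4+\eta\le\epsilon/2.$$
Otherwise $y\in D$ and $x\notin D$, and (1) gives $\tilde p_{y,x}\le\tilde p_{v,x}\le\epsilon/2$.

(b) Every $z$ in the block has $|\tilde p_{z,v}|\le\epsilon/2$. If $y$ is not better than $v$, then $\tilde p_{y,x}\le\tilde p_{v,x}\le\epsilon/2$. If $x$ is not worse than $v$, then $\tilde p_{y,x}\le\tilde p_{y,v}\le\epsilon/2$. Either case contradicts the hypothesis.

(c) Suppose $x$ lies in a subproblem of size $s$ whose pivot has rank $i$. The next subproblem containing $x$ has size at most $\max(i-1,s-i)$, where we count size $0$ once $x$ is in a block. The average of this bound over $i$ is at most $3s/4$. Hence $x$ remains unplaced after $3L$ levels with probability at most $d(3/4)^{3L}\le d\,2^{-L}$. Each level reads at most one estimate per element, and a union bound over $x$ finishes the proof. ∎

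### A.2 Proof of Theorem 2

By Hoeffding's inequality, the table is inaccurate with probability at most $\binom d2\cdot2e^{-2L}\le d^22^{-L}$. Some height is at least $L$ with probability at most $d\,2^{-L}$.

Call $y$ a *record* if no better element of its block has a larger height. Heights are independent of the blocks. Reveal the heights in a block from best to worst, starting the running maximum at $0$. Given the past, and given that the current element is a record, it strictly raises the maximum with probability $\frac12$. If all heights are below $L$, there are fewer than $L$ raises. So the probability that all heights are below $L$ and this block has more than $6L$ records is at most
$$\Pr\big(\mathrm{Bin}(6L,\tfrac12)<L\big)\le e^{-4L/3}\le2^{-L}.$$

There are at most $d$ blocks. Including Lemma 1(c), the bad events have total probability at most $(2d^2+2d)2^{-L}\le4d^22^{-L}$. Assume none occurs. Then (a) holds.

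(b) If $x$ is marked with witness $y$, then
$$\tilde p_{y,x}>\epsilon-2\eta-3\eta(L-1)>\epsilon/2.$$
By Lemma 1(b), every marked element is therefore worse than its block's pivot.

Now let $\tilde p_{y,x}>\epsilon$. If $x$ and $y$ are in different blocks, Lemma 1(a) shows that $y$ comes first. If they share a block, then $\sigma(y,x)>\epsilon-\eta$, so $x$ is marked. By Lemma 1(b), $y$ is better than the pivot, so $y$ is unmarked. Again $y$ comes first.

(c) Let $y$ be the maximizer in a failing call CONFIRM$(x)$. If a better $y'$ in the block had $G(y')\ge G(y)+1$, then (1) would give
$$\sigma(y',x)\ge\sigma(y,x)-2\eta+3\eta>\sigma(y,x).$$
So $y$ is a record. Moreover, $y$ was not the maximizer in an earlier failing call, since that call would have flagged $x$. Each failure thus uses a new record. ∎

## B Stable Matching

### B.1 Proof of Theorem 3

A *configuration* is a pair $(t,\mu)$ in which $\mu$ is a matching of $M_t$, agent $a$ is matched, and no pair of agents other than $a$ blocks $\mu$. Let $R(t,\mu)$ be the set of $a$'s options in $M_t$ that strictly prefer $a$ to their assignment in $\mu$. Neither definition involves $a$'s ranking.

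**Claim.** *If $(s,\mu)$ and $(t,\nu)$ are configurations with $\mu(a)\ne\nu(a)$, then $\nu(a)\in R(s,\mu)$ or $\mu(a)\in R(t,\nu)$.*

We adapt the classical decomposition argument for stable matchings [12]. Assume $s\le t$. Let $P$ be the set of workers of $M_s$, other than $a$, that strictly prefer $\nu$ to $\mu$. Let $Q$ be the set of firms, other than $a$, that strictly prefer $\mu$ to $\nu$.

On $Z=P\cup Q\cup\{a\}$, define $\varphi(w)=\nu(w)$ for workers and $\varphi(f)=\mu(f)$ for firms. These partners exist, and $\varphi$ is injective.

If $w\in P$ and $f=\nu(w)\ne a$, then $(w,f)$ does not block $\mu$, so $f\in Q$. If $f\in Q$ and $w=\mu(f)\ne a$, then $w$ is in $M_s$ and $(w,f)$ does not block $\nu$, so $w\in P$. Hence $\varphi(P\cup Q)\subseteq Z$. There are two cases.

- *$\varphi(a)\notin P\cup Q$.* If $a$ is a worker, the firm $\nu(a)$ is not in $Q$ and has different assignments in the two matchings. It therefore prefers $a$, and $\nu(a)\in R(s,\mu)$. If $a$ is a firm, the worker $\mu(a)$ is in $M_s$ but not in $P$, so likewise $\mu(a)\in R(t,\nu)$.
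- *$\varphi(a)\in P\cup Q$.* Then $\varphi$ permutes $Z$, so $a=\varphi(u)$ for some $u\in P\cup Q$. If $a$ is a worker, then $u=\mu(a)\in Q$, so $\mu(a)\in R(t,\nu)$. If $a$ is a firm, then $u=\nu(a)\in P$, so $\nu(a)\in R(s,\mu)$.

This proves the claim.

Let $X$ be the set of elements of $C$ that are matched to $a$ in some configuration. For $x\in X$, let $R_x$ be the set of elements of $X$ that lie in $R(t,\mu)$ for *every* configuration with $\mu(a)=x$. For distinct $x,y\in X$,
$$y\in R_x\quad\text{or}\quad x\in R_y,\tag{2}$$
since otherwise two configurations would contradict the claim.

Call $x\in X$ a *leader* if $a$ ranks it above all of $R_x$. Every element counted by $N_C$ is a leader. Indeed, its stable matching is a configuration, and a member of $R_x$ ranked above $x$ would block it together with $a$.

Reveal $a$'s order on $X$ from the top. Let $Y$ be the set of unrevealed $x$ such that no element of $R_x$ has been revealed. This set only shrinks, and an element is a leader exactly when it is in $Y$ at the moment it is revealed.

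Given the past, and given that the next element is a leader, that element is uniform in $Y$. When $x$ is revealed, another $y\in Y$ stays in $Y$ only if $x\notin R_y$. By (2), at most $\binom{|Y|}2$ ordered pairs $(x,y)$ of distinct elements of $Y$ have this property. So the expected new size of $Y$ is less than $|Y|/2$.

Let $Y_k$ be the set just after the $k$th leader is revealed. Set $Y_0=X$, and let $Y_k$ be empty if there is no $k$th leader. Then $\mathbb E|Y_k|\le|C|2^{-k}$. More than $k$ leaders requires $Y_k\ne\emptyset$, and Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 4

We show by induction that the following hold while worker $t$ is being inserted.

1. $\mu$ is stable in $M_{t-1}$, and every matched firm's provisional key for its partner is exact.
2. For every closed firm item $(f,w)$, firm $f$'s provisional key for $w$ is exact, and $f$ prefers $w$ to $\mu(f)$.
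3. Between steps of LAZY-MATCH, the stack has the form given in Section 4.2. Its firms are distinct and matched, and their items are closed.
4. A matched firm never becomes unmatched, and it strictly improves whenever its partner changes.

*Consequences of the invariants.* By 1 and 4, and because provisional keys never decrease, each set $A(w)$ only shrinks. It contains every option that truly prefers $w$ to its assignment, because provisional keys never exceed true keys.

Whenever $\mathrm{next}(w)$ is needed, $w$ is either unmatched or matched to a firm that another worker has claimed. So $w$'s dummy is free, and $\mathrm{next}(w)$ exists.

Consider a worker item $(w,f)$ with a closed firm item directly above it. We had $f=\mathrm{next}(w)$ when that firm item was pushed. Since then $w$'s provisional keys have not changed, as a failure would have removed $w$'s item. The set $A(w)$ may have shrunk, but by 2 it still contains $f$. So $f=\mathrm{next}(w)$ still holds. If $w$'s item is closed, its key for $f$ is exact, and therefore
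$$f\text{ is }w\text{'s favorite among the options that prefer }w\text{ to their assignment.}\tag{3}$$

*Steps that leave $\mu$ unchanged.* A firm item $(f,w)$ is pushed only when $f\in A(w)$, so a pass establishes 2 for it. If $f$ is unmatched or repeated, COMMIT removes this item whether or not it succeeds. The invariants are thus preserved.

*A successful COMMIT.* Every worker in the segment satisfies (3). The update moves these workers along a path or a cycle and produces a matching $\mu'$. Every firm that loses a worker receives another, and by 2 every firm that receives a worker strictly improves and has an exact key for it.

Suppose $(w,f)$ blocks $\mu'$. Then $f$ also prefers $w$ to $\mu(f)$. If $w$ moved, this contradicts (3). If $w$ is in $M_{t-1}$ and did not move, then $(w,f)$ blocked $\mu$, contradicting 1. Hence $\mu'$ is stable in $M_{t-1}$ after a rotation. After a path it is stable in $M_t$, and the stack is empty.

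After a rotation, the only firm left on the stack whose partner changed is the repeated firm. Step 3 of COMMIT compares two exact keys and restores 2 for that firm. This completes the induction.

*Termination.* Every failure flags a new element, and every successful COMMIT improves some firm. Since $A(w)$ shrinks, the block of $\mathrm{next}(w)$ never moves earlier, so step 3 of LAZY-MATCH occurs at most once per block. Every other step lengthens the stack, whose height is bounded by invariant 3. ∎

### B.3 Proof of Lemma 5

*Open items are heavy.* The algorithm maintains the following property:
$$\text{every open item weighs more than all the items above it together.}\tag{4}$$
PUSH enforces it, removals from the top preserve it, and only the top item is ever reopened. It follows that the $i$th open item from the top weighs at least $2^{i-1}$. So at most $1+\log_2m$ items are open at any time.

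*Total weight of items.* Let $W$ be the total weight of all items ever placed. Each is eventually removed in one of four ways.

1. Its confirmation fails. This happens at most $6L$ times per block.
2. It lies above a failed item. By (4), the items removed in this way weigh less in total than the failed item.
3. It is removed by a COMMIT that gives its agent a new partner in the item's block. Firms strictly improve, so no pair is formed twice, and there are at most $2L$ such events per block. Each removes at most two items of that agent.
4. It is removed in step 3 of LAZY-MATCH, or it is the lower item of a firm whose new partner lies in an earlier block. No later item of that agent uses this block, so this happens at most once per block.

All blocks together have size at most $4m$. Hence
$$W\le(6L+6L+4L+1)\cdot4m=O(mL).$$

*Total weight of confirmations.* Each firm item is confirmed once, which contributes at most $W$.

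A worker item confirmed during a COMMIT or an aborted PUSH is removed during that same call, because confirmations proceed from top to bottom. These confirmations also contribute at most $W$.

The remaining confirmations occur in calls of PUSH that place their item. An item confirmed in such a call weighs at most as much as the items above it when the call ends. Charge each of those items its own weight.

Fix an item $I$. It is charged only by items below it, during its own PUSH or while it is on the stack. Throughout this period no item below $I$ is created or reopened. So each charge comes from a different item that was open when $I$'s PUSH began, and there are at most $1+\log_2m$ of those.

The total is at most $(3+\log_2m)W=O(mL^2)$. ∎

### B.4 Proofs of Theorem 6 and Corollary 7

The degrees $d_a$ in the original market satisfy $\sum_ad_a=2m$ and $\sum_ad_a^2\le2m^2$. So the conclusions of Theorem 2 hold for all agents, except with probability at most $8m^22^{-L}$.

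The implicit rankings are determined by the tables, pivots, heights and numberings. They do not depend on which estimates the algorithm reads. For each original agent $a$, condition on all this randomness except $a$'s numbering $\pi$, and apply Theorem 3 with $k=L$. Except with probability at most $2m\,2^{-L}$, every class contains at most $L$ stable partners of its agent over all the markets $M_t$.

The total error probability is at most $10m^22^{-L}\le\delta$. Assume that no error occurs.

A block consists of at most two classes, and by Lemma 4 every pair that is ever matched is stable in some $M_t$. So the hypotheses of Lemma 5 hold. Including the set-up, the algorithm reads $O(mL^2)$ estimates, each costing $O(L^3/\epsilon^2)$ comparisons. Its output is stable for a profile of $\epsilon$-rankings, and is therefore $\epsilon$-stable. This proves Theorem 6.

For Corollary 7, replace firm $f$ by $q_f$ copies with the same model. Each worker ties the copies of one firm, which a fair coin simulates, and compares them with other firms as before. This preserves SST. The new market has $\sum_fq_fd_f$ acceptable pairs. If a worker and a firm both objected to the resulting assignment, the worker and one copy of the firm would violate $\epsilon$-stability. ∎

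## C Lower Bounds

In both proofs, $k=\lfloor n/2\rfloor$ workers are active, and the other workers tie all firms. Let $S$ be the set of firms that the output matches to active workers, so $|S|\le n/2$.

### C.1 Proof of Theorem 8

Every firm prefers each active worker to each inactive worker with $\tilde p=2\epsilon$, and ties all other pairs.

Independently for each active worker $i$, let $\phi_i=0$ with probability $\frac12$, and otherwise let $\phi_i$ be a uniformly random firm. If $\phi_i=0$, the worker ties all firms. Otherwise its *favorite* $\phi_i$ beats every other firm with $\tilde p=2\epsilon$, and the remaining pairs are tied. All these models are Plackett–Luce. In an $\epsilon$-stable matching, $S$ contains every favorite.

Let $P_{i,f}$ be the joint law of the other workers' favorites and the algorithm's run, given $\phi_i=f$. Define $P_{i,0}$ likewise. Let $H_{i,f}$ be the event that $f\notin S$ while the favorites of all workers other than $i$ are in $S$. Averaging over active workers $i$ and firms $f$, put
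$$\alpha=\frac1{kn}\sum_{i,f}P_{i,0}(H_{i,f}),\qquad\beta=\frac1{kn}\sum_{i,f}P_{i,f}(H_{i,f}).$$

Correctness and $|S|\le n/2$ give $\alpha\ge(1-\delta)/2\ge1/4$. The events $\{\phi_i=f\}\cap H_{i,f}$ are disjoint, and each implies failure. Since $\Pr(\phi_i=f)=1/(2n)$, we get $\beta\le2\delta/k$.

We now apply the standard change of measure [17]. Let $N_i$ count the comparisons put to worker $i$, and let $N$ count all comparisons. A comparison has different laws under $P_{i,0}$ and $P_{i,f}$ only if it asks $i$ about $f$. Its divergence is then $-\frac12\ln(1-16\epsilon^2)\le16\epsilon^2$. Each comparison involves two firms, so the chain rule gives
$$\sum_fD(P_{i,0}\,\|\,P_{i,f})\le32\epsilon^2\,\mathbb E[N_i\mid\phi_i=0]\le64\epsilon^2\,\mathbb E N_i.$$
By data processing and joint convexity of the divergence,
$$\frac{64\epsilon^2\,\mathbb EN}{kn}\ge D\big(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(\beta)\big)\ge\frac14\ln\frac k{2\delta}-\ln2.$$
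For large $n$ the right side is $\Omega(\log\frac n\delta)$. Some market in the distribution attains at least the average cost $\mathbb EN$. ∎

### C.2 Proof of Theorem 9

We first allow exact ties, and remove them at the end.

Every firm prefers active workers to inactive ones with probability $1$, and ties all other pairs. Let $g=\lceil2\log_2n\rceil$ and $h=\lfloor n/g\rfloor$. Independently for each active worker, partition the firms uniformly at random into $h$ labelled groups of fixed sizes, each at least $g$. Then order the groups uniformly at random. In this worker's model, each firm beats the firms of the next group with probability $1$, and all other pairs are tied.

*Many workers must be matched in their first group.* An $\epsilon$-stable matching of a complete balanced market is perfect. If an active worker is matched outside its first group, the group preceding its partner's group must lie entirely in $S$.

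For a fixed set $S$ of at most $n/2$ firms, a given worker has a group inside $S$ with probability at most $h2^{-g}\le1/n$. So the probability that some such $S$ contains a group of each of at least $k/2$ workers is at most $2^n2^kn^{-k/2}=o(1)$. Outside this event, success requires matching at least $k/2$ active workers in their first groups.

*Finding one first group is hard.* Fix an active worker. Reveal its partition and all other agents' models, and fix the algorithm's coins and the outcomes of tied comparisons. What remains hidden is a uniformly random directed Hamiltonian path on $h$ groups. A comparison is simulated by a query that reveals whether two groups are adjacent, and in which direction.

Let $q=\lfloor h^2/400\rfloor$ and $K=\lceil h/20\rceil$. Consider a deterministic procedure that makes at most $q$ queries and then guesses the start of the path. Generate the path by deleting a uniformly random edge from a uniformly random directed Hamiltonian cycle, and first run the procedure on the cycle.

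At most $\binom qK2^K$ answer sequences end with the discovery of a $K$th distinct edge. Each determines $K$ directed edges, and the cycle contains them with probability at most $(h-K-1)!/(h-1)!\le(h-K)^{-K}$. For large $h$, the probability of discovering $K$ edges is therefore at most
$$\Big(\frac{2eq}{K(h-K)}\Big)^K\le2^{-K}.$$

The deleted edge is independent of the run on the cycle, and the run on the path is identical unless that edge is queried. So the guess is correct with probability at most $K/h+2^{-K}+1/h$, which is at most $0.06$ for large $n$.

*Summing over workers.* Suppose the algorithm makes at most $kq/20$ comparisons. Then at most $k/20$ workers are asked more than $q$ times. By the previous step, the expected number of active workers matched in their first groups is at most $0.05k+0.06k$. By Markov's inequality, the success probability is at most $0.22+o(1)$.

*Removing ties.* Each model above has a ranking. As in the lower bound of [1], replace every tie by a tiny bias along that ranking, here $1/(100n^3)$. The new models satisfy WST, and every clear preference remains clear. The law of a run with at most $n^3$ comparisons changes by at most $0.01$ in total variation. The success probability thus stays below $\frac12$ for large $n$.

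Hence more than $kq/20=\Omega(n^3/\log^2n)$ comparisons are needed. ∎
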